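# Permanent Memory in Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks (ESNs) give reinforcement learning agents a memory that fades. In the T-maze, the fraction of random networks that solve the task has been observed to fall to zero as the corridor grows. We ask whether a solution really ceases to exist, and what one readout can remember for all corridor lengths at once. The answer is governed by real eigenvalues. If the corridor dynamics of a generic ESN has $r$ of them, then policies built from analytic or ReLU readouts can keep apart at most $2^r$ or $2^{r-1}$ cues, according to the signs of these eigenvalues, and this number is attained. For a weakly driven Gaussian reservoir with $n$ neurons and gain $\rho<1$, a linear readout that solves a random $M$-cue maze for every length exists with probability $1-\exp(-(1-\rho)\sqrt{2n/\pi}\,2^{-M})+o(1)$.

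## 1 Introduction

An agent in a partially observable environment must often act on something it saw an unknown number of steps ago. The T-maze [2] isolates this difficulty. The agent sees a cue, walks along a corridor, and must turn at a junction as the cue prescribed.

Szita, Gyenes and Lőrincz [1] proposed ESNs for such tasks. Their theory rests on *unambiguity*, the property that the internal state determines the past inputs. In their T-maze experiments, however, success depended on whether the random matrices were 'proper'. The fraction of proper matrices fell from almost one for short mazes to zero at Markov order 25.

This leaves a question between their theory and their experiment. *What is the probability that the matrices are proper, in the sense that a correct readout exists, and does it tend to zero as longer corridors are admitted?* Unambiguity does not settle this, since one simple readout must serve all lengths. Fading memory does not settle it either, since a greedy agent uses only the sign of a difference of values.

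In this paper, we first determine what a generic ESN remembers permanently. It is one sign for each real eigenvalue of the corridor Jacobian, up to one simultaneous flip. We then show that the linear readouts of a Gaussian reservoir realize only $(1+o(1))(1-\rho)\sqrt{2n/\pi}$ permanent decision rules. Finally, for weak inputs, we compute the probability of being proper. It stays close to one, however long the corridors are, until the number of cues reaches $\frac12\log_2 n+O(1)$. For a single known length, the corresponding number is about $2n$.

## 2 Related Work

Reservoir memory is usually measured by Jaeger's memory capacity [3,4]. Bounds for nonlinear networks and exact values for linear ones are given in [5,6]. This measure allows a different readout for each delay. For classification at one delay, Cover's theorem [7] gives the threshold $2n$ mentioned above. Hammer and Tiňo [8] showed that contracting networks are approximated by machines with a finite input window. Such approximations control the output, but not its sign. Lasting memory is usually obtained by adding feedback [9] or by optimizing the recurrent weights, as in [10].

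The closest mathematical work concerns linear loops and linear recurrences. It is known there that a permanent sign requires a positive real eigenvalue [11–14], and that semialgebraic invariants are constrained by the tori on which orbits rotate [15]. Our use of a dominant term together with Kronecker's theorem comes from this literature. We apply it in Poincaré's linearizing coordinates, also known as principal Koopman eigenfunctions [16]. We know of no earlier determination of what a nonlinear reservoir can classify at all delays, or of this capacity for a random reservoir.

## 3 Short Introduction to Gaussian Reservoirs

A *Gaussian reservoir* has the recurrent matrix $F=\rho X/\sqrt n$, where $0<\rho<1$ is fixed and $X$ is an $n\times n$ matrix of independent standard normal entries. We take $n$ even, as some of our references do. 'W.h.p.' means with probability tending to one as $n\to\infty$, and $O_P$, $o_P$ denote orders in probability. Put

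$$N=(1-\rho)\sqrt{2n/\pi},\qquad \delta=n^{-1/3}.$$

We use the following known facts.

**(G1)** For fixed $-1\le x<x'\le1$, the matrix $X/\sqrt n$ has $(1+o_P(1))(x'-x)\sqrt{n/2\pi}$ real eigenvalues in $[x,x']$. See [17] for the mean and [18, Theorem 1.1] for the fluctuations. Thus $F$ has $(\frac12+o_P(1))N$ eigenvalues in $[\rho^2,\rho]$.

**(G2)** The one- and two-point correlation functions of the real eigenvalues of $X$ are bounded by an absolute constant [19, Lemma 11].

**(G3)** W.h.p. all eigenvalues of $F$ have modulus at most $\rho(1+\delta)$ [20, Theorem 1.1], and at least $n^{2/3}$ have modulus at least $\rho(1-\delta)$. The latter follows from the local circular law in [19], by which $(1-\delta)^2n+O(n^{1/2+o(1)})$ eigenvalues have smaller modulus.

**(G4)** For fixed $k$, $\|(X/\sqrt n)^k\|\le k+1+o_P(1)$ [21]. By submultiplicativity, for each $\rho_0>\rho$ there is a $C_0$ such that w.h.p. $\|F^t\|\le C_0\rho_0^t$ for all $t\ge0$. If $\rho<1/2$, then w.h.p. $\|F\|<1$.

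**(G5)** The real Schur decomposition of $X$ with respect to an ordered pair of real eigenvalues has leading block $\begin{pmatrix}\lambda&\beta\\0&\lambda'\end{pmatrix}$, and its Jacobian does not involve $\beta$ [22]. In expected sums over such pairs, $|\beta|$ may therefore be replaced by the modulus of an independent standard normal variable.

## 4 The T-Maze with ESNs

As in [1], the state evolves by $u_t=\sigma(Fu_{t-1}+Gx_t)$, where $\sigma=\tanh$ acts on each coordinate. Each episode starts from the zero state. The vector $Gx_t$ equals $g$ when the cue is shown, $b$ in the corridor, and $g_*$ at the junction. We identify a cue with its vector $g$. With $T(u)=\sigma(Fu+b)$, the state at the junction after $L$ corridor steps is

$$w(g,L)=\sigma\big(F\,T^L(\sigma(g))+g_*\big).$$

Let $p$ be an attracting fixed point of $T$, and let $w_\infty=\sigma(Fp+g_*)$. A cue is *attracted* if $T^L(\sigma(g))\to p$. If $\|F\|<1$, as in [1], then $p$ is unique and every cue is attracted.

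A *maze* consists of cues $g_1,\dots,g_M$ and correct actions $y_1,\dots,y_M$. A policy maps junction states to actions. It is *tame* if, near $w_\infty$, it depends only on the signs of finitely many real-analytic functions. This includes the greedy policy of any Q-function given by polynomials, or by a feedforward tanh or ReLU network of any size.

With two actions $\pm1$, the greedy action is the sign of the difference $f$ of the two Q-values. We call $f$ the *readout*. It is *linear* if $f(w)=h\cdot w+h_0$; thus we add a bias weight to the architecture of [1]. The matrices are *proper up to $K$*, where $K\le\infty$, if some linear readout satisfies

$$y_c\,f(w(g_c,L))>0\quad\text{for all } c\le M \text{ and all integers } 0\le L\le K.$$

In the *Gaussian model*, $F$ is a Gaussian reservoir and the corridor is blank, so $b=0$ and $p=0$. The vectors $g_1,\dots,g_M,g_*$ have law $\mathcal N(0,\varepsilon^2I)$, the labels $y_c$ are uniform in $\{\pm1\}$, and all these are independent. We call $\varepsilon>0$ the input scale. Let $P(M,K)$ be the probability of being proper up to $K$. It is nonincreasing in $K$, and

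$$P(M,\infty)\le \bar P(M):=\lim_{K\to\infty}P(M,K).$$

## 5 Theoretical Results

We begin with general ESNs. Let $J=DT(p)$ have eigenvalues $\lambda_1,\dots,\lambda_n$, of which the first $r$ are the real ones. Write $\Lambda=\operatorname{diag}(\lambda_i)$, and use multi-index notation $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$.

**Theorem 1 (Poincaré; see [24]).** *Suppose $J$ has an eigenbasis $v_1,\dots,v_n$, that $0<|\lambda_i|<1$, and that $\lambda_i\ne\lambda^\alpha$ for all $i$ and all $\alpha\in\mathbb N^n$ with $|\alpha|\ge2$. Then there is a unique holomorphic germ $\Phi(z)=p+\sum_i z_iv_i+O(|z|^2)$ with $T(\Phi(z))=\Phi(\Lambda z)$.*

**Definition 2 (generic ESN).** *The ESN is generic if $0<|\lambda_i|<1$ for all $i$, and $\lambda^k\neq1$ for all nonzero $k\in\mathbb Z^n$.*

A generic ESN has simple eigenvalues and satisfies the hypotheses of Theorem 1.

**Lemma 3.** *Let $E$ be the space of matrices supported on a given set of positions that includes the diagonal. Almost every matrix in $E$ is invertible and has no relation $\lambda^k=1$ with $k\ne0$. For every $b$, almost every $F\in E$ with $\|F\|<1$ gives a generic ESN.*

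*Proof.* Split $k$ into positive and negative parts $k^+,k^-$. The product of $\lambda^{k^+}-\lambda^{k^-}$ over all orderings of the eigenvalues is symmetric in them, so it is a polynomial in the matrix entries. Neither it nor the determinant vanishes at a diagonal matrix of distinct primes. This proves the first claim.

By the implicit function theorem, $F\mapsto J=\operatorname{diag}(1-p_i^2)F$ is an analytic map from the open unit ball of $E$ to $E$. Its derivative is invertible at $F=0$, and hence almost everywhere. So preimages of null sets are null. ∎

In the Gaussian model $J=F$, so the ESN is generic w.h.p.

For a generic ESN, let $\bar i$ be the index of $\overline{\lambda_i}$, and choose $v_{\bar i}=\overline{v_i}$. By uniqueness, $\Phi$ maps a neighbourhood of $0$ in the real space $\{z:z_{\bar i}=\overline{z_i}\}$ onto a neighbourhood of $p$ in $\mathbb R^n$. For an attracted cue, the vector

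$$z(g)=\Lambda^{-L}\Phi^{-1}\big(T^L(\sigma(g))\big)$$

does not depend on $L$ once $L$ is large. Put $W(z)=\sigma(F\Phi(z)+g_*)$. Then

$$w(g,L)=W(\Lambda^Lz(g))\quad\text{for large }L.\tag{1}$$

Since $F$ is invertible, both $W$ and $g\mapsto z(g)$ are analytic local diffeomorphisms.

**Definition 4 (signature).** *An attracted cue is regular if all $z_i(g)$ are nonzero. Its signature is $s(g)=(\operatorname{sign}z_i(g))_{i\le r}$. Let $\nu=(\operatorname{sign}\lambda_i)_{i\le r}$. Regular cues $g,g'$ are equivalent if $s(g')$ equals $s(g)$ or the coordinatewise product $\nu s(g)$. A function $\chi$ from regular cues to $\{\pm1\}$ is the permanent rule of a readout $f$ if, for each regular $g$, $\operatorname{sign}f(w(g,L))=\chi(g)$ for all large $L$.*

Almost every attracted cue is regular. Every signature occurs, because the states $\sigma(g)$ cover a neighbourhood of $p$.

For $f$ analytic and not identically zero near $w_\infty$, expand $f(W(z))=\sum_\alpha c_\alpha z^\alpha$. Let $\mu(f)$ be the largest $|\lambda^\alpha|$ with $c_\alpha\neq0$. It exists because only finitely many $|\lambda^\alpha|$ exceed any positive number. The exponents with $c_\alpha\ne0$ that attain it are called *leading*.

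**Lemma 5.** *In a generic ESN, all leading exponents of $f$ have the same first $r$ coordinates. Let $a\in\{0,1\}^r$ be their residues modulo 2. There is a nonzero real trigonometric polynomial $\tau$ on the torus of dimension $(n-r)/2$ with the following property. For every regular $g$, every point $\theta$ of the torus and every $e\in\{0,1\}$, there is a sequence $L_j\to\infty$, independent of $f$, such that if $\tau(\theta)\ne0$, then*

$$\operatorname{sign}f(w(g,L_j))=(\nu^es(g))^a\operatorname{sign}\tau(\theta)\quad\text{for large }j.\tag{2}$$

*Proof.* Put $\bar\alpha_i=\alpha_{\bar i}$, so that $|\lambda^\alpha|^2=\lambda^{\alpha+\bar\alpha}$. By genericity, all leading exponents have the same $\alpha+\bar\alpha$. They therefore share $\alpha_1,\dots,\alpha_r$ and the degrees $d_k=\alpha_k+\alpha_{\bar k}$, where $k$ runs over one index from each nonreal pair. The leading terms sum to

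$$\prod_{i\le r}z_i^{\alpha_i}\prod_k|z_k|^{d_k}\cdot\tau\big((\arg z_k)_k\big).$$

Here $\tau$ is real because $c_{\bar\alpha}=\overline{c_\alpha}$. It is nonzero because distinct leading exponents have distinct frequencies $(\alpha_k-\alpha_{\bar k})_k$. If $r=n$, it is a nonzero constant.

All other terms have $|\lambda^\alpha|\le\mu'$ for some $\mu'<\mu(f)$. The series converges absolutely at some $\Lambda^{L_0}z(g)$, so these terms contribute $O(\mu'^L)$ at $\Lambda^Lz(g)$. By (1),

$$\mu(f)^{-L}f(w(g,L))=A\,(\nu^Ls(g))^a\,\tau(\varphi+L\omega)+o(1),$$

where $A>0$, $\varphi_k=\arg z_k(g)$ and $\omega_k=\arg\lambda_k$. The numbers $\lambda_k/\lambda_{\bar k}$ have arguments $2\omega_k$ and satisfy no multiplicative relation. By Kronecker's theorem, $\varphi+L_j\omega\to\theta$ along some sequence $L_j\to\infty$ with $L_j\equiv e \pmod 2$. This gives (2). ∎

Taking $e=0$ and $e=1$, we obtain the following for any nonempty family of regular cues with labels $y_c=\pm1$:

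$$y_cf(w(g_c,L))\ge0\text{ for each }c\text{ and all large }L\ \Longrightarrow\ \nu^a=1\text{ and }y=\pm\big(s(g_c)^a\big)_c.\tag{3}$$

**Theorem 6.** *Let the ESN be generic.*

*(a) Consider a maze with regular cues and any set of actions. If equivalent cues always have the same correct action, then a policy determined by the signs of finitely many polynomials is correct for all $L\ge0$. Otherwise, every tame policy errs for infinitely many $L$. Hence the largest number of cues that a tame policy can keep apart is $2^r$ if no real eigenvalue is negative, and $2^{r-1}$ otherwise.*

*(b) The permanent rules of analytic readouts are exactly the functions $\pm s(g)^a$ with $a\in\{0,1\}^r$ and $\nu^a=1$. Each is realized by a polynomial.*

*Proof.* Let $s(g')=\nu^es(g)$, and consider a tame policy. Discard those of its functions that vanish identically, and choose $\theta$ at which the polynomials $\tau$ of all the others are nonzero. Apply (2) to $g$ with parity $0$ and to $g'$ with parity $e$. Along the two sequences, all the signs eventually agree, and so do the actions. If $g$ and $g'$ require different actions, the policy errs infinitely often.

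Conversely, for $i\le r$ let $\psi_i$ be the $i$-th coordinate of $W^{-1}$. By (1), $\psi_i(w(g,L))=\lambda_i^Lz_i(g)$ for large $L$, and $\|w(g,L)-w_\infty\|=O(R^L)$ with $R=\max_j|\lambda_j|$. Let $q_i$ be the Taylor polynomial of $\psi_i$ at $w_\infty$ of a degree $d$ with $R^{d+1}<|\lambda_i|$. Then

$$\operatorname{sign}q_i(w(g,L))=\nu_i^Ls_i(g)\quad\text{for large }L.$$

These signs identify the class of the cue at all but finitely many junction states of the maze. Each remaining state $w_0$ is recognized by the polynomial $\|w-w_0\|^2$. No conflict arises: since $\sigma$ and $F$ are injective, $w(g,L)=w(g',L')$ implies $\Lambda^Lz(g)=\Lambda^{L'}z(g')$, so $g$ and $g'$ are equivalent. This proves (a).

In (b), necessity is (3), and $\pm\prod_iq_i^{a_i}$ realizes the rule. ∎

We now turn to linear readouts in the Gaussian model. To expose a real mode, a readout must cancel all terms that decay more slowly. The next lemma implies that it cannot cancel all the slowest quadratic terms. The symbol $\circ$ denotes the coordinatewise product.

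**Lemma 7.** *Let $k\le n$ and $k(k+1)/2\ge n$. For almost every real $n\times n$ matrix, any $k$ linearly independent eigenvectors have products $v_i\circ v_j$, $i\le j$, that span $\mathbb C^n$.*

*Proof.* Quadratic forms on $\mathbb C^k$ can take arbitrary values at the $k(k+1)/2$ points $e_i$ and $e_i+e_j$, $i<j$. Use $n$ of these points as the rows of an $n\times k$ matrix. The products of its columns then span $\mathbb C^n$.

Fix $F$ with simple eigenvalues, and $k$ of its eigenvectors. The vectors $Av_i\circ Av_j$ fail to span exactly when certain minors, polynomial in $A$, all vanish. By the example above, they do not all vanish for some complex $A$, and hence for almost every real $A$. So $AFA^{-1}$ has the required property for almost every pair $(F,A)$. By Fubini's theorem, this holds for some fixed invertible $A$ and almost every $F$. Conjugation by $A$ preserves null sets. ∎

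For $i\le r$, let $\ell_i$ be a real unit left eigenvector of $F$ for $\lambda_i$, and define the linear readout

$$f_i(w)=\sum_{m=1}^n\ell_{i,m}\,\frac{w_m-\sigma(g_{*,m})}{\sigma'(g_{*,m})}.\tag{4}$$

Let $\mathcal A\subset\{0,1\}^r$ consist of the zero vector, the vectors $e_i$ with $\lambda_i\ge\rho^2(1-\delta)^2$, and the vectors $e_i+e_j$ with $i\neq j$ and $|\lambda_i|,|\lambda_j|\ge\rho(1-3\delta)$.

**Theorem 8.** *In the Gaussian model with any input scale, $|\mathcal A|=(\frac12+o_P(1))N$, and w.h.p. the following hold.*

*(a) If a nonzero linear readout satisfies the hypothesis of (3), then its vector $a$ belongs to $\mathcal A$.*

*(b) If $\lambda_i>\rho^2(1+\delta)^2$, then $f_i$ has permanent rule $s_i$ or $-s_i$.*

*Consequently, linear readouts have $(1+o_P(1))N$ distinct permanent rules. If $\rho<1/2$, then $\bar P(M)\le(1+o(1))N2^{-M}+o(1)$.*

*Proof.* By (G2), a deterministic interval of length $O(\delta)$ contains $O_P(n^{1/6})$ real eigenvalues of $F$. Together with (G1) and (G3), this shows that $\mathcal A$ contains $(\frac12+o_P(1))N$ vectors $e_i$ and $O_P(n^{1/3})$ others. It also shows that (b) concerns $(\frac12+o_P(1))N$ indices.

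Since $T$ is odd, uniqueness in Theorem 1 makes $\Phi$ odd. Thus $F\Phi(z)=\sum_i\lambda_iz_iv_i+O(|z|^3)$. For $f(w)=h\cdot w+h_0$, the coefficient of $z_iz_j$ in $f(W(z))$ is therefore a nonzero multiple of

$$(h\circ\sigma''(g_*))\cdot(v_i\circ v_j).$$

If $h=0$, then $a=0$. Otherwise $h\circ\sigma''(g_*)\ne0$, because almost surely no coordinate of $g_*$ is zero. By (G3) and Lemma 7, one of these coefficients with $|\lambda_i|,|\lambda_j|\ge\rho(1-\delta)$ is nonzero. Hence

$$\mu(f)\ge\rho^2(1-\delta)^2>\rho^3(1+\delta)^3$$

for large $n$, and leading monomials have degree at most two. In degree one, the eigenvalue has modulus at least $\rho^2(1-\delta)^2$. In degree two, both eigenvalues have modulus at least $\rho(1-\delta)^2/(1+\delta)\ge\rho(1-3\delta)$. If $a=e_i$, then $\nu^a=1$ forces $\lambda_i>0$. In every case $a\in\mathcal A$.

For (b), $f_i(W(z))=\lambda_i(\ell_i\cdot v_i)z_i+O(|z|^2)$, and $\ell_i\cdot v_i\ne0$. All higher monomials have $|\lambda^\alpha|\le\rho^2(1+\delta)^2<\lambda_i$, so the linear term decides the sign. The rules $\pm s_i$ are distinct, and the count follows from (a) and (b).

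Finally, suppose the matrices are proper up to every finite $K$. Normalize the corresponding weights $(h,h_0)$ and take a convergent subsequence. The limit is a nonzero linear readout satisfying the inequalities in (3). So, if all cues are regular,

$$\text{proper up to every finite }K\ \Longrightarrow\ y=\pm\big(s(g_c)^a\big)_c\text{ for some }a\in\mathcal A.\tag{5}$$

For $\rho<1/2$, all cues are regular w.h.p. by (G4). Since $y$ is independent and uniform, each $a$ accounts for probability $2^{1-M}$. ∎

To attain this bound, we must also control short corridors.

**Lemma 9.** *Fix $C_0\ge1$, $\rho_0\in(0,1)$ and $\lambda_*>\rho_0^2$. Let $b=0$, and let $F$ be deterministic with $\|F^t\|\le C_0\rho_0^t$ for all $t$. Let $g,g_*$ be independent with law $\mathcal N(0,\varepsilon^2I)$, where $\varepsilon\le1/\log n$. Then $g$ is attracted to $0$ with probability $1-O(1/n)$. For each real eigenvalue $\lambda_i\ge\lambda_*$, with probability $1-O((\log n)^{-4/3})$,*

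$$\operatorname{sign}f_i(w(g,L))=\operatorname{sign}(\ell_i\cdot g)\quad\text{for all }L\ge0.\tag{6}$$

*The constants depend only on $C_0,\rho_0,\lambda_*$.*

*Proof.* Choose $\rho_1\in(\rho_0,1)$ with $\rho_1^2<\lambda_*$, and $\kappa>0$ with $\rho_0(1+C_0\kappa^2)\le\rho_1$. Let $\tilde\sigma$ be the odd $C^1$ function that equals $\sigma$ on $[-\kappa,\kappa]$ and is affine on each side of this interval. Then $B(x)=\tilde\sigma(x)-x$ satisfies $|B'(x)|\le\min(x^2,\kappa^2)$.

Define $\xi_0=g$ and $\xi_{t+1}=F\tilde\sigma(\xi_t)$. The Jacobians $A_t=\partial\xi_t/\partial g$ satisfy

$$A_t=F^t+\sum_{k<t}F^{t-k}\operatorname{diag}(B'(\xi_k))A_k.$$

By induction, $\|A_t\|\le C_0\rho_0^t(1+C_0\kappa^2)^t\le C_0\rho_1^t$. So $\xi_t\to0$, and each coordinate of $\xi_t$ is an odd, $C_0\rho_1^t$-Lipschitz function of $g$. Gaussian concentration gives

$$\Pr(|\xi_{t,m}|>x)\le2\exp\big(-x^2/(2C_0^2\varepsilon^2\rho_1^{2t})\big).\tag{7}$$

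Summing over $t$ and $m$, we find that with probability $1-O(1/n)$ all $|\xi_{t,m}|$ are at most $\kappa$. On this event $T^L(\sigma(g))=\sigma(\xi_L)$, which proves the first claim.

Write $\ell,\lambda$ for $\ell_i,\lambda_i$, and put

$$Q(x,\gamma)=\frac{\sigma(x+\gamma)-\sigma(\gamma)}{\sigma'(\gamma)}-x=\frac{\sigma(x)}{1+\sigma(x)\sigma(\gamma)}-x.$$

Since $\ell\cdot\xi_{t+1}=\lambda\,\ell\cdot(\xi_t+B(\xi_t))$, on the same event we have, with $t=L+1$,

$$\lambda^{-t}f_i(w(g,L))=\ell\cdot g+\sum_{k<t}\lambda^{-k}\ell\cdot B(\xi_k)+\lambda^{-t}\ell\cdot Q(\xi_t,g_*).\tag{8}$$

Differentiating the first form of $Q$ in $x$ and the second in $\gamma$ gives

$$|\partial_xQ|\le|x|(|x|+2|\gamma|)e^{2|\gamma|},\qquad|\partial_\gamma Q|\le x^2e^{2|\gamma|}.$$

The gradients of $\ell\cdot Q(\xi_t,g_*)$ in $g$ and $g_*$ are $A_t^\top(\ell\circ\partial_xQ)$ and $\ell\circ\partial_\gamma Q$. The gradient of $\ell\cdot B(\xi_t)$ is $A_t^\top(\ell\circ B'(\xi_t))$. By (7), each fixed $L^q$ norm of $\xi_{t,m}$ is $O(\varepsilon\rho_1^t)$. As $\|\ell\|=1$, Hölder's inequality bounds the $L^2$ norms of all three gradients by $O(\varepsilon^2\rho_1^{2t})$.

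Both functions are odd in $(g,g_*)$ and so have mean zero. By the Gaussian Poincaré inequality, their $L^2$ norms are $O(\varepsilon^3\rho_1^{2t})$. Since $\rho_1^2<\lambda_*$, the sum

$$\Delta=\sum_{t\ge0}\lambda^{-t}\big(|\ell\cdot B(\xi_t)|+|\ell\cdot Q(\xi_t,g_*)|\big)$$

has $L^2$ norm $O(\varepsilon^3)$. The events $\Delta\ge\varepsilon^{7/3}$ and $|\ell\cdot g|\le\varepsilon^{7/3}$ thus both have probability $O(\varepsilon^{4/3})$. Outside them, (8) implies (6). ∎

The eigenvectors $\ell_i$ are not orthogonal, so the signs in (6) are dependent. Call two unit vectors *close* if their inner product exceeds $(\log n)^{-2}$ in modulus. Call a family *spread* if each member is close to at most $(\log n)^3$ others, and the lines of any two members meet at an angle whose tangent exceeds $(\log n)^{-1/2}$.

**Lemma 10.** *After $o_P(\sqrt n)$ indices are removed, the vectors $\ell_i$ with $\lambda_i\in[0,\rho]$ form a spread family.*

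*Proof.* We read the angles from the Schur form, as is done for complex matrices in [23]. The eigenvectors of the block in (G5) are $(1,0)$ and $(\beta,\lambda'-\lambda)$, so the tangent of their angle is $|\lambda-\lambda'|/|\beta|$. Apply (G5) and (G2) to $X^\top$. For every $t>0$, the expected number of pairs with eigenvalues in $[0,\sqrt n]$ and tangent at most $t$ is at most $C\sqrt n\,t\,\mathbb E|\beta|=O(t\sqrt n)$.

Taking $t=(\log n)^2$ shows that the expected number of indices with more than $(\log n)^3$ close partners is $O(\sqrt n/\log n)$. Taking $t=(\log n)^{-1/2}$ shows that the expected number of indices in a pair violating the angle condition is $O(\sqrt{n/\log n})$. Remove both kinds. ∎

**Lemma 11.** *Let $(\ell_i)_{i\in I}$ be a deterministic spread family. Suppose $M$ is of order $\log n$ and $|I|2^{1-M}\to m\in(0,\infty)$. Let $\zeta_1,\dots,\zeta_M$ be independent standard normal vectors. Then the number $Z$ of indices $i$ for which $\ell_i\cdot\zeta_1,\dots,\ell_i\cdot\zeta_M$ all have the same sign converges in law to a Poisson variable of mean $m$.*

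*Proof.* Fix $k$. The $k$-th factorial moment of $Z$ is a sum of terms $q^M$, one for each $k$-tuple of distinct indices and each choice of $k$ signs. Here $q$ is the probability that $\zeta_1$ has positive inner product with all $k$ signed vectors. We use the fact that, in fixed dimension, a centred normal law whose covariance is within $O(x)$ of the identity is within $O(x)$ of the standard law in total variation.

A fraction $1-o(1)$ of the tuples contain no close pair. For these, $q=2^{-k}(1+O((\log n)^{-2}))$, so $q^M=(1+o(1))2^{-kM}$. Their total contribution tends to $m^k$.

Now consider tuples whose closeness graph has $d<k$ components. There are $O(|I|^d(\log n)^{3k})$ of them. Keep two signed vectors from one component and one from each of the others. The angle $\phi$ of the pair is at distance at least $c/\sqrt{\log n}$ from $0$ and $\pi$. The other $d-1$ vectors therefore have inner products $O((\log n)^{-3/2})$ with each other and with an orthonormal basis of the plane of the pair. Hence

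$$q\le2^{-(d-1)}\frac{\pi-\phi}{2\pi}+O((\log n)^{-3/2})\le2^{-d}\big(1-c'/\sqrt{\log n}\big).$$

These tuples contribute $O\big((|I|2^{-M})^d(\log n)^{3k}e^{-c''\sqrt{\log n}}\big)=o(1)$. All factorial moments thus converge to those of the Poisson law. ∎

We can now prove the main theorem.

**Theorem 12.** *Consider the Gaussian model with fixed $0<\rho<1$ and input scale $0<\varepsilon\le1/\log n$. For every sequence $M=M_n\ge1$, both $P(M,\infty)$ and $\bar P(M)$ equal*

$$1-\exp\Big(-(1-\rho)\sqrt{2n/\pi}\;2^{-M}\Big)+o(1).$$

*Proof.* Passing to subsequences, we may assume $N2^{-M}\to m\in[0,\infty]$. First let $0<m<\infty$, so that $M=\frac12\log_2n+O(1)$.

Fix $\eta\in(0,1)$, put $\lambda_*=\rho^2+\eta(\rho-\rho^2)$, and choose $\rho_0\in(\rho,1)$ with $\rho_0^2<\lambda_*$. By (G1) and Lemma 10, the eigenvalues in $[\lambda_*,\rho]$ supply a spread family $(\ell_i)_{i\in I}$, determined by $F$, with $|I|=(1-\eta+o_P(1))N/2$. Condition on an $F$ for which this estimate, genericity, (G3), (G4) and Theorem 8 hold. By Lemma 9, all $M$ cues are regular w.h.p.

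For $i\in I$, define three events:

- $E_i$: $y=\pm(\operatorname{sign}\ell_i\cdot g_c)_c$.
- $E_i'$: the cues are regular and $y=\pm(s_i(g_c))_c$.
- $H_i$: (6) fails for one of the $M$ cues.

The labels are uniform and independent of everything else. Therefore, by Lemma 9,

$$\sum_{i\in I}\Pr\big((E_i\cup E_i')\cap H_i\big)\le|I|\,2^{2-M}\,M\,O((\log n)^{-4/3})=o(1).$$

Discard these intersections. Then $E_i$ and $E_i'$ coincide by Theorem 8(b), and on $E_i$ one of $\pm f_i$ solves the maze for every $L\ge0$. Lemma 11, applied to $\zeta_c=y_cg_c/\varepsilon$, gives $\Pr(\bigcup_iE_i)\to1-e^{-(1-\eta)m}$. Hence

$$\liminf P(M,\infty)\ge1-e^{-(1-\eta)m}.$$

For the upper bound we use (5). The vectors $a=e_i$ with $i\in I$ give the event $\bigcup_iE_i'$. The other $(\eta+o(1))N/2$ members of $\mathcal A$ each account for probability at most $2^{1-M}$. Thus

$$\limsup\bar P(M)\le1-e^{-(1-\eta)m}+\eta m.$$

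Letting $\eta\to0$ settles this case.

Both probabilities are nonincreasing in $M$. For fixed $x>0$, choose $M'$ with $N2^{-M'}\in[x,2x)$. If $m=\infty$, then eventually $M\le M'$, and both lower limits are at least $1-e^{-x}$; let $x\to\infty$. If $m=0$, then eventually $M\ge M'$, and both upper limits are at most $2x$; let $x\to0$. ∎

**Note.** The theorem concerns the existence of a readout in exact arithmetic. The readout (4) cancels the slower modes exactly, and its output decays like $\lambda_i^L$. Noise or rounding will therefore impose a finite horizon, and we do not claim that SARSA finds this readout. The negative results hold for every training method and every precision.

## 6 Examples

The following are consequences of the theorems, not simulations.

*Two cues.* For fixed $M$, Theorem 12 gives $P(M,\infty)\to1$. Each labelling has probability $2^{-M}$, so this holds for each of them, including the usual left/right maze. In this model, the fraction of proper matrices does not tend to zero with the corridor length.

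*Many cues.* For $n=10^4$ and $\rho=0.4$ we have $N\approx48$, and the limiting formula crosses one half near $M=6$. At a single known length, the same network can classify about $20{,}000$ cues. Raising $\rho$ lowers $N$, although it lengthens the decay time, because a smaller share of the real eigenvalues then exceeds $\rho^2$.

*Two neurons.* A Gaussian $2\times2$ matrix has no real eigenvalue with probability $1-1/\sqrt2$ [22]. Rescale such a matrix to norm less than one and take $b=0$. For almost every pair of cues, the junction state determines the cue whatever the length. Yet by Theorem 6, every tame policy errs at infinitely many lengths when the two cues require different turns.

*Symmetric reservoirs.* By Theorem 6 and (G1), a Gaussian reservoir holds $(1+o_P(1))\sqrt{2n/\pi}$ bits permanently under tame policies. The first part of the proof of Lemma 3 also applies to symmetric matrices. With $b=0$, almost every symmetric $F$ of norm less than one therefore holds at least $n-1$ bits.

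## 7 Conclusions

We determined what an ESN can remember when the delay is unknown and unbounded. In a generic network, sparse or dense, tame policies can use only the signs of the real modes. In a Gaussian reservoir with a blank corridor, the permanent rules of linear readouts correspond, up to a vanishing fraction, to the real eigenvalues between $\rho^2$ and $\rho$. For weak inputs, the probability that the matrices are proper follows a Poisson law with threshold $\frac12\log_2n$. For $\rho<1/2$ the upper bound on the threshold holds at every input scale. We have not proved the matching lower bound for random cues of fixed scale.
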